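# A short proof of the asymptotic behavior of a primal-dual algorithm for equality constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Armand, Benoist, Omheni and Pateloup introduced a primal-dual quadratic penalty algorithm whose stopping tolerance may be much larger than the penalty parameter. Their main theorem concerns iterates that converge to a regular solution, when the second derivatives are Lipschitz continuous, the Hessian error is at most proportional to the parameter, and the parameter decreases with order less than two. It states that the iterates become tangent to the penalty trajectory and that inner iterations are eventually unnecessary. We give a short, self-contained proof under the same assumptions. It works with residuals instead of distances to the trajectory, and obtains both conclusions from one Taylor expansion and one chain of inequalities.

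**Keywords** Equality constraints · Primal-dual method · Quadratic penalty method · Newton method · Superlinear convergence

**Mathematics Subject Classification (2020)** 49M15 · 65K05 · 90C30

## 1 Introduction

This note is concerned with the local behavior of the algorithm of Armand, Benoist, Omheni and Pateloup [3] for the problem

$$\text{minimize } f(x) \quad \text{subject to} \quad g(x)=0, \tag{1}$$

with smooth data $f:\mathbb{R}^n\to\mathbb{R}$ and $g:\mathbb{R}^n\to\mathbb{R}^m$. We give a simpler proof of their main result, [3, Theorem 3], which is Theorem 1 below. No result of [3] is used. Apart from elementary calculus, we need only the implicit function theorem, which defines the trajectory appearing in the statement.

### 1.1 General algorithm scheme

Write $A(x)$ for the Jacobian of $g$ at $x$. For $w=(x,y)\in\mathbb{R}^{n+m}$ and $\mu\in\mathbb{R}$, let

$$F(w,\mu)=\begin{pmatrix}\nabla f(x)+A(x)^\top y\\ g(x)-\mu y\end{pmatrix}.$$

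The equation $F(w,0)=0$ is the optimality system of (1). For $\mu>0$, the equation $F(w,\mu)=0$ expresses the stationarity of the penalty function $f+\frac{1}{2\mu}\|g\|^2$. Near a regular solution of (1), the zeros of $F$ form a curve $\mu\mapsto\mathbf{w}(\mu)$, called the trajectory.

Given $(w_k,\mu_k)$, the algorithm selects a new parameter $\mu_k^+$ and takes one Newton-like step towards a zero of $F(\cdot,\mu_k^+)$. The step is accepted if its residual does not exceed a tolerance $\varepsilon_k$. If it is rejected, inner iterations supply a pair that meets the tolerance. The result to be proved is that, under the assumptions of Section 3, only finitely many steps are rejected and $w_k=\mathbf{w}(\mu_k)+\mathrm{o}(\mu_k)$.

### 1.2 Related work and motivation

Fast local convergence of the quadratic penalty method was established by Gould [7]. For interior methods, Byrd, Liu and Nocedal [5] and Gould, Orban, Sartenaer and Toint [8] showed that one Newton step per parameter value is eventually enough; see [9, 10] for recent extensions. The classical mechanism is that a residual of size $\mathrm{O}(\mu_k)$ becomes $\mathrm{O}(\mu_k^2)$ after one step, and so passes the next test. The initial bound is usually enforced by the tolerance. In [3] the tolerance is only bounded from below, and the difficulty is to show that this initial bound eventually holds anyway.

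Tangency to the trajectory was proved for interior methods by Armand and Benoist [1], and extended to inexact steps in [2]. The relaxed tolerance comes from Armand, Benoist and Orban [4].

The proof in [3] follows the distance $\|w_k-\mathbf{w}(\mu_k)\|$. Uniform estimates on $F$ and $\mathbf{w}$ (Lemma 1 there) give a bound on the distance from the Newton iterate to the trajectory (Lemma 2). A two-sided comparison of distances and residuals carries this bound through the inner iterations (Lemma 3). The resulting recurrence is treated by a contradiction between two doubly exponential bounds, followed by an induction. Distances are then converted back to residuals to show that the step is accepted.

We make two changes.

First, we follow the residual, which is the quantity that the algorithm tests. Inner iterations can only improve on the residual of a rejected step, so they need no analysis. The Newton estimate becomes a Taylor expansion along the step. The trajectory plays no part in the recurrence or in the acceptance of the step, and only its continuity at zero is used to prove tangency.

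Second, we bound the residual by a power $\mu_k^\theta$. At any one sufficiently late iteration, such a bound holds trivially for a small $\theta>0$. Each iteration then multiplies $\theta$ by a fixed factor greater than one, until it exceeds one. This single implication replaces the contradiction argument and the doubly exponential bounds, and it yields both conclusions.

Measuring progress by residuals is standard for inexact Newton methods [6], and the comparison of orders of convergence is classical [11, Ch. 9]. The elementary facts (5) and (6) below both occur in [3], the latter inside the proof of its Lemma 3. The underlying reason for the theorem, namely that Newton's method overtakes a parameter of order less than two, is also the same as in [3]. Our contribution is the shorter argument.

### 1.3 Notation

Vectors carry the Euclidean norm and matrices the induced norm. The symbols $\mathrm{O}$ and $\mathrm{o}$ refer to $k\to\infty$ and apply to norms. The Lagrangian is $\mathcal{L}(w)=f(x)+y^\top g(x)$, so that the Jacobian of $F$ with respect to $w$ is

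$$F'_w(w,\mu)=\begin{pmatrix}\nabla^2_{xx}\mathcal{L}(w)&A(x)^\top\\ A(x)&-\mu I\end{pmatrix}.$$

## 2 Algorithm description

We recall Algorithm 1 of [3]. Its data are constants $\sigma,a\in(0,1)$, $b\ge a$ and $c>0$, and positive numbers $s_k\to0$ with

$$\limsup\frac{s_k^{1+\sigma}}{s_{k+1}}<1. \tag{2}$$

It starts from any $w_0\in\mathbb{R}^{n+m}$ and $\mu_0\in(0,s_0]$.

**Algorithm 1** (Outer iteration $k$)

*Step 1.* Select $\mu_k^+$ with

$$\min\{\mu_k^{1+\sigma},a\mu_k,s_k\}\le\mu_k^+\le\min\{b\mu_k,s_k\}. \tag{3}$$

*Step 2.* Select a symmetric $H_k$ for which

$$J_k=\begin{pmatrix}H_k&A(x_k)^\top\\ A(x_k)&-\mu_kI\end{pmatrix}$$

has $n$ positive and $m$ negative eigenvalues.

*Step 3.* Let $w_k^+=w_k+d_k$, where

$$J_kd_k=-F(w_k,\mu_k^+). \tag{4}$$

*Step 4.* Select a tolerance $\varepsilon_k\ge c\mu_k^+$.

*Step 5.* If $\|F(w_k^+,\mu_k^+)\|\le\varepsilon_k$, accept the step: $(w_{k+1},\mu_{k+1})=(w_k^+,\mu_k^+)$. If not, obtain from inner iterations a point $w_{k+1}$ and a parameter $\mu_{k+1}\in[\mu_k^+,s_k]$ with $\|F(w_{k+1},\mu_{k+1})\|\le\varepsilon_k$.

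How the inner iterations find their output is irrelevant here. We record two immediate consequences of these rules.

In both cases of Step 5 we have $0<\mu_k^+\le\mu_{k+1}\le s_k$, so $\mu_k\to0$. For large $k$, it follows that $\mu_k^{1+\sigma}\le a\mu_k$ and, by (2), that $\mu_k^{1+\sigma}\le s_{k-1}^{1+\sigma}\le s_k$. Hence (3) gives

$$\mu_k^{1+\sigma}\le\mu_k^+\le\mu_{k+1}\quad\text{for all large }k. \tag{5}$$

Next, define the residuals

$$r_k:=\|F(w_k,\mu_k)\|\quad\text{and}\quad r_k^+:=\|F(w_k^+,\mu_k^+)\|.$$

An accepted step gives $r_{k+1}=r_k^+$, and a rejected step gives $r_{k+1}\le\varepsilon_k<r_k^+$. Thus

$$r_{k+1}\le r_k^+\quad\text{for all }k. \tag{6}$$

## 3 Asymptotic analysis

As in [3, Section 4], we consider throughout this section an infinite sequence $\{w_k\}$, generated by Algorithm 1, that converges to a primal-dual solution $w^*=(x^*,y^*)$ of (1). In particular $F(w^*,0)=0$.

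### 3.1 Assumptions and basic results

The following hypotheses are Assumptions 4–7 of [3].

**Assumption 1** *Near $x^*$, the second derivatives of $f$ and $g$ exist and are Lipschitz continuous.*

**Assumption 2** *The rows of $A(x^*)$ are linearly independent.*

**Assumption 3** *The matrix $\nabla^2_{xx}\mathcal{L}(w^*)$ is positive definite on the null space of $A(x^*)$.*

**Assumption 4** *For some $\beta>0$ and all $k$, $\|H_k-\nabla^2_{xx}\mathcal{L}(w_k)\|\le\beta\mu_k$.*

By Assumption 1, $F$ is continuously differentiable and $F'_w$ is Lipschitz continuous near $(w^*,0)$. The matrix $J_*:=F'_w(w^*,0)$ is nonsingular. Indeed, if $(u,v)$ lies in its null space, then $A(x^*)u=0$ and $u^\top\nabla^2_{xx}\mathcal{L}(w^*)u=-v^\top A(x^*)u=0$. So $u=0$ by Assumption 3, and then $v=0$ by Assumption 2.

The implicit function theorem therefore defines the trajectory: there is a locally unique, continuously differentiable map $\mathbf{w}$, defined near zero, such that $\mathbf{w}(0)=w^*$ and $F(\mathbf{w}(\mu),\mu)=0$.

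Let

$$t_k:=\max\{r_k,\mu_k\}.$$

Since $(w_k,\mu_k)\to(w^*,0)$, we have $t_k\to0$. Our only lemma is the usual Newton estimate.

**Lemma 1** *If $w_k\to w^*$ and Assumptions 1–4 hold, then $r_k^+=\mathrm{O}(t_k^2)$.*

*Proof* Since $0<\mu_k^+\le b\mu_k$ and $\{y_k\}$ is bounded,

$$\|F(w_k,\mu_k^+)\|\le r_k+|\mu_k-\mu_k^+|\,\|y_k\|=\mathrm{O}(t_k).$$

Assumption 4 gives $J_k\to J_*$, so $J_k^{-1}\to J_*^{-1}$ and $d_k=\mathrm{O}(t_k)$. By Taylor's formula and (4),

$$\begin{aligned}
F(w_k^+,\mu_k^+)&=F(w_k,\mu_k^+)+F'_w(w_k,\mu_k^+)d_k+\mathrm{O}(\|d_k\|^2)\\
&=\big(F'_w(w_k,\mu_k^+)-J_k\big)d_k+\mathrm{O}(\|d_k\|^2).
\end{aligned}$$

The matrix in parentheses is block diagonal, with blocks $\nabla^2_{xx}\mathcal{L}(w_k)-H_k$ and $(\mu_k-\mu_k^+)I$. Both are $\mathrm{O}(\mu_k)$, so the right-hand side is $\mathrm{O}(t_k^2)$. □

### 3.2 Asymptotic result

**Theorem 1** ([3, Theorem 3]) *Let Algorithm 1 generate a sequence $\{w_k\}$ converging to a primal-dual solution $w^*$ of (1), and let Assumptions 1–4 hold. Then*

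$$w_k=\mathbf{w}(\mu_k)+\mathrm{o}(\mu_k).$$

*Furthermore, for all large $k$, $\|F(w_k^+,\mu_k^+)\|\le\varepsilon_k$ and hence $(w_{k+1},\mu_{k+1})=(w_k^+,\mu_k^+)$.*

*Proof* Fix $\gamma>1$ with $(1+\sigma)\gamma<2$. By Lemma 1 and $t_k\to0$, there is an index $K$ such that, for all $k\ge K$, we have (5), $t_k<1$ and $r_k^+\le t_k^{(1+\sigma)\gamma}$.

Let $k\ge K$ and $\theta\in(0,1]$, and suppose that $r_k\le\mu_k^\theta$. Then $t_k\le\mu_k^\theta$, because $\mu_k<1$. With (6) and (5), this gives

$$r_{k+1}\le r_k^+\le\mu_k^{(1+\sigma)\gamma\theta}\le(\mu_k^+)^{\gamma\theta}\le\mu_{k+1}^{\gamma\theta}. \tag{7}$$

In other words, one iteration multiplies the exponent by $\gamma$.

Since $r_K<1$ and $\mu_K^\theta\to1$ as $\theta\to0$, the bound $r_K\le\mu_K^\theta$ holds with $\theta=\gamma^{-N}$ for some integer $N\ge0$. After $N$ applications of (7), we reach $r_{K+N}\le\mu_{K+N}$. From then on (7) applies with $\theta=1$ at every iteration, because $\mu_{k+1}^\gamma\le\mu_{k+1}$. Therefore

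$$r_k^+\le(\mu_k^+)^\gamma\quad\text{and}\quad r_{k+1}\le\mu_{k+1}^\gamma\quad\text{for all }k\ge K+N. \tag{8}$$

As $\gamma>1$ and $\mu_k^+\to0$, the first inequality in (8) gives $r_k^+\le c\mu_k^+\le\varepsilon_k$ for large $k$. So the step is eventually always accepted.

The second inequality gives $r_k=\mathrm{o}(\mu_k)$. For large $k$, since $F(\mathbf{w}(\mu_k),\mu_k)=0$,

$$F(w_k,\mu_k)=\left(\int_0^1F'_w\big(\lambda w_k+(1-\lambda)\mathbf{w}(\mu_k),\,\mu_k\big)\,\mathrm{d}\lambda\right)\big(w_k-\mathbf{w}(\mu_k)\big).$$

Both $w_k$ and $\mathbf{w}(\mu_k)$ tend to $w^*$, so the integral tends to the nonsingular matrix $J_*$. Hence $w_k-\mathbf{w}(\mu_k)=\mathrm{O}(r_k)=\mathrm{o}(\mu_k)$. □

The rates obtained in [3] follow as well. By (8), $t_k=\mu_k$ for large $k$, so Lemma 1, (6) and the last line of the proof give

$$\|w_{k+1}-\mathbf{w}(\mu_{k+1})\|=\mathrm{O}(\mu_k^2).$$

Moreover, differentiating $F(\mathbf{w}(\mu),\mu)=0$ at zero and using Theorem 1, we get

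$$\lim\frac{w_k-w^*}{\mu_k}=\mathbf{w}'(0)=J_*^{-1}\begin{pmatrix}0\\ y^*\end{pmatrix}.$$

If $y^*\ne0$, this limit is nonzero, and $\|w_k-w^*\|$ tends to zero at the same rate as $\mu_k$.

*Remark 1* The argument also works with less smoothness. Let $\tau\in(\sigma,1]$. Replace Lipschitz continuity in Assumption 1 by Hölder continuity with exponent $\tau$, and the bound in Assumption 4 by $\beta\mu_k^\tau$. The proof of Lemma 1 then gives $r_k^+=\mathrm{O}(\mu_k^\tau\|d_k\|+\|d_k\|^{1+\tau})=\mathrm{O}(t_k^{1+\tau})$. Theorem 1 follows with the same proof, on choosing $\gamma>1$ with $(1+\sigma)\gamma<1+\tau$.
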